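# Branch-and-bound with deviation cuts for a competitive facility location problem: tight bounds on the number of steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far a better upper bound can reduce the number of steps of Beresnev's branch-and-bound scheme for the competitive facility location problem with $m$ sites. We allow the best possible choice of the subsets on which his bound rests. On every step we also allow $K$ deviation cuts, each stating that the Follower gains nothing by one given change of his solution. The branching sets and the changes come from catalogs that are fixed in advance and whose members have descriptions of length polynomial in $m$. For $K=2^{\kappa m}$ we prove that the best algorithm of this class takes $2^{(\nu(\kappa)+o(1))m}$ steps in the worst case, where $\nu(\kappa)=\max\{0,E(\min\{1/2,1-\kappa\})-\kappa\}$ and $E$ is the binary entropy. For branching on variables and changes that open and close fixed sets of facilities, we show that $K=2^{o(m)}$ leaves $2^{m-o(m)}$ steps necessary already on trees of depth three. No complexity hypothesis is used.

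*Keywords:* Bilevel programming problem; Competitive location; Branch-and-bound algorithm; Upper bound; Worst-case analysis

## 1. Introduction

In the competitive facility location problem, a Leader and then a Follower open facilities at some of $m$ sites. Each consumer goes to the side that owns the open facility he likes best, and each side maximizes its income less its fixed costs. Beresnev [1] proposed a branch-and-bound algorithm for the Leader's problem. Its upper bound uses, for each consumer $j$, a subset $I_j$ of sites outside which the Leader cannot earn anything from $j$. For $m=25$ the algorithm took about $10^5$ steps, far fewer than the $2^{25}$ of exhaustive search.

Later work adapted the method to another rule for choosing suppliers [2], added cuts to a single-level relaxation [3], and related the problem to the polynomial hierarchy [4]. In general bilevel integer programming, the usual way to strengthen a relaxation is to require that certain changes of the Follower's solution be unprofitable. The change may be a passage to a sampled solution [5,6], a move in an improving direction [6,7], or a local move [8]. We call such changes *deviations*.

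Lower bounds for branch-and-bound with linear programming relaxations begin with Jeroslow's example [9] and now include branching on general disjunctions [10,11]. They do not apply here, since the relaxation on each step is itself an integer program that is solved exactly. The closest result we know is Theorem 3.5 of Xiao et al. [12]. For a location model with proportional consumer choice, it gives an example in which the relaxation is inexact until all of the exponentially many solutions of the Follower are included. That result does not treat branching, or deviations that adapt to the Leader's decision. The principle of bounding a proof of optimality by the number of different replies it must contain is also known for quantified Boolean formulas [13].

In this paper we allow any valid subsets $I_j$, any branching rule, an optimal initial record, and any $K$ deviations per step. The branching sets and deviations are taken from catalogs fixed in advance and containing $2^{m^{O(1)}}$ members. For $K=2^{\kappa m}$, we show that the worst-case number of steps of the best algorithm is $2^{(\nu(\kappa)+o(1))m}$, where

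$$
\nu(\kappa)=\begin{cases}1-\kappa, & 0\le\kappa\le 1/2,\\ E(\kappa)-\kappa, & 1/2\le\kappa\le\kappa^*,\\ 0, & \kappa^*\le\kappa\le 1.\end{cases}\tag{1}
$$

Here $E(\alpha)=-\alpha\log_2\alpha-(1-\alpha)\log_2(1-\alpha)$, and $\kappa^*=0.7729\ldots$ is the positive root of $E(\kappa)=\kappa$.

Thus, up to $K=2^{m/2}$, the number of steps multiplied by $K$ has the exponent of exhaustive search. For a whole run, the least worst-case total of steps and distinct deviations is $(1.7087\ldots+o(1))^m$. Both exponents are attained by branching on variables and using *simple* deviations, which open and close fixed sets of facilities. For algorithms of this simple kind we also prove that $K=2^{o(m)}$ leaves $2^{m-o(m)}$ steps necessary on explicit trees, within the network model used in the experiments of [1]. All these statements count steps and deviations, not running time.

Section 2 recalls the problem, and Section 3 defines the class of algorithms. Section 4 bounds the number of steps from above, and Section 5 gives the matching lower bound. Section 6 deals with trees, and Section 7 discusses the scope of the results.

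## 2. The competitive facility location problem

### 2.1. The model

Let $I=\{1,\dots,m\}$ be the set of sites and $J$ the set of consumers. Opening site $i$ costs the Leader $f_i\ge0$ and the Follower $g_i\ge 0$. Serving consumer $j$ from site $i$ brings $p_{ij}\ge0$. Consumer $j$ ranks the sites by a linear order $\succ_j$, and $i_j(X)$ denotes his best site in a nonempty set $X$.

As in [1], a site may be *forbidden* to a side. This means that its cost for that side exceeds $\sum_j\max_i p_{ij}$, so that opening it results in a loss.

A *pair* $(X,Z)$ consists of disjoint sets of sites opened by the Leader and the Follower. Consumer $j$ is *captured* if he prefers some site of $Z$ to all sites of $X$. He is *retained* if he is not captured and $X\ne\emptyset$. Eliminating the assignment variables from the model of [1], we can write the profits of the two sides as

$$
L(X,Z)=-\sum_{i\in X}f_i+\sum_{j\text{ retained}}p_{i_j(X)j},
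$$

$$
F(X,Z)=-\sum_{k\in Z}g_k+\sum_{j\text{ captured}}\max\{p_{kj}\mid k\in Z,\ k\succ_j i\text{ for all }i\in X\}.
$$

### 2.2. Replies and optimal solutions

Given $X$, say that $Z'$ is *better* than $Z$ if $F(X,Z')>F(X,Z)$, or if these values are equal and $L(X,Z')<L(X,Z)$. A set $Z\subseteq I\setminus X$ is a *reply* to $X$ if no set is better. In the terminology of [1], $(X,Z)$ is then a feasible noncooperative solution.

All replies to $X$ give the same value $f(X)=L(X,Z)$. The problem is to find $f^*=\max_X f(X)$. Observe that $f(\emptyset)=0$.

## 3. Branch-and-bound method

### 3.1. The general scheme

On each step the scheme of [1] examines a family $S$ of Leader's sets. It computes an upper bound $H(S)$ for $f$ on $S$ and a member of $S$, which replaces the record $X^0$ if its value is greater. If $H(S)\le f(X^0)$, then $S$ is discarded; otherwise the algorithm branches. When it stops, the discarded families form a partition of $2^I$.

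In [1] the examined families are given by *partial solutions* $y\in\{0,1,*\}^m$. The family $P(y)$ consists of the sets that contain all sites with $y_i=1$ and none with $y_i=0$. Sites with $y_i=*$ are *free*.

### 3.2. Upper bounds

Call a system of subsets $I_j\subseteq I$, $j\in J$, *valid for $y$* if the condition

$$
i_j(X)\in I_j\quad\text{for every retained }j\text{ with }p_{i_j(X)j}>0\tag{2}
$$

holds whenever $X\in P(y)$ and $Z$ is a reply to $X$. Lemma 1 of [1] states that the subsets constructed there are valid. We permit every valid system, however hard it is to compute.

A *deviation* is a map $\varphi$ that assigns to each pair $(X,Z)$ a set $\varphi(X,Z)\subseteq I\setminus X$. It *refutes* the pair if $\varphi(X,Z)$ is better than $Z$. A deviation is *simple* if

$$
\varphi(X,Z)=(Z\cup A)\setminus(R\cup X)
$$

for fixed disjoint sets $A$ and $R$.

Take a family $S\subseteq P(y)$, a system valid for $y$, and a set $\mathcal D$ of deviations. Put

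$$
H(S)=\max\{L(X,Z)\mid X\in S,\ (X,Z)\text{ satisfies (2) and is refuted by no }\varphi\in\mathcal D\}.\tag{3}
$$

A pair in which $Z$ is a reply meets both restrictions, so (3) is an upper bound for $f$ on $S$. It includes the following cases.

- The bound of [1] is the maximum over $X\in P(y)$ of $-\sum_{i\in X}f_i+\sum_{j:\,i_j(X)\in I_j}p_{i_j(X)j}$. It is no smaller than (3) with the same subsets and $\mathcal D=\emptyset$.
- The value-function constraint $F(X,Z)\ge F(X,A\setminus X)$ is enforced by the simple deviation with $R=I\setminus A$.
- Local optimality of the Follower under changes of at most $k$ sites is enforced by $\sum_{i\le k}2^i\binom mi$ simple deviations. This number is $2^{o(m)}$ for $k=o(m)$.

One deviation may stand for many linear inequalities. For example, all cuts justified by the profitability of opening one more facility together cost only $m$ deviations.

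### 3.3. The number of steps

Some restriction on deviations is necessary, because the map returning a reply makes (3) exact. For each $m$ we therefore fix two *catalogs*, independent of the other data:

- a collection $\Sigma$ of families $S$, containing every $P(y)$;
- a collection $\Phi$ of deviations, containing all simple ones.

We assume that

$$
|\Sigma|\,|\Phi|\le2^{\lambda m},\tag{4}
$$

where $\lambda=\lambda(m)\ge4$ is bounded by a polynomial in $m$.

The *basic* catalogs contain only the families $P(y)$ and the simple deviations, and for them we take $\lambda=4$. Condition (4) also admits, for any constant $\gamma$, all families defined by $m^\gamma$ linear inequalities in the Leader's variables, together with all deviations computed by Boolean circuits with $m^\gamma$ gates.

Call $S\in\Sigma$ *$K$-discardable* if $|S|=1$, or if $H(S)\le f^*$ for some choice in (3) with $\mathcal D\subseteq\Phi$ and $|\mathcal D|\le K$. Inherited cuts count toward $K$. For a given instance, let $N(K)$ be the least number of $K$-discardable families that partition $2^I$.

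Consider an algorithm that examines members of $\Sigma$ and whose bounds on non-singleton families are no smaller than a bound (3) with at most $K$ deviations from $\Phi$. It takes at least $N(K)$ steps, whatever its branching rule and initial record. The algorithm of [1] is of this kind for every $K$.

## 4. An upper bound for the number of steps

If the Leader opens many facilities, few sites remain for the Follower, and one fixed list of sets can supply all his replies. Such lists are the well-known universal families [14].

**Lemma 1.** *For each integer $0\le s\le m$ there is a family $\mathcal U$ of at most $2m2^s$ subsets of $I$ such that every pair $(X,Z)$ with $|X|\ge m-s$ satisfies $Z=A\setminus X$ for some $A\in\mathcal U$.*

**Proof.** Draw $2m2^s$ subsets independently and uniformly. A given pair is missed with probability at most $(1-2^{-s})^{2m2^s}\le e^{-2m}$. There are at most $3^m<e^{2m}$ pairs. □

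**Theorem 1.** *Let $4m\le K\le2^m$ and $s=\lfloor\log_2(K/4m)\rfloor$. For every instance, the scheme with the basic catalogs and at most $K$ deviations per step has a run with at most*

$$
1+\frac{4m}{K}\sum_{i<m-s}\binom mi\tag{5}
$$

*steps.*

**Proof.** Call $X$ *small* if $|X|<m-s$. Call $y$ *heavy* if $P(y)$ contains more than $K/2$ small sets. For heavy $y$, use any bound and branch on any free site.

Suppose that $y$ is not heavy. Use the deviations $(X,Z)\mapsto A\setminus X$, where $A$ runs over $\mathcal U$ and over one reply to each small set in $P(y)$. There are at most $K$ of them, and for every $X\in P(y)$ one of them returns a reply. In every unrefuted pair, $Z$ is therefore a reply, so (3) equals the maximum of $f$ on $P(y)$. We update the record with a maximizer and discard $P(y)$.

The families at one depth of the tree are disjoint. Hence each of the depths $0,\dots,m-1$ has at most $(2/K)\sum_{i<m-s}\binom mi$ heavy nodes. Only these nodes have children, two each, which gives (5). □

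Let $K=2^{\kappa m}$ with $0<\kappa\le 1$. Then $s=\kappa m-O(\log m)$, and the sum in (5) is at most $2^{(E(\min\{1/2,1-\kappa\})+o(1))m}$. So the run has at most $2^{(\nu(\kappa)+o(1))m}$ steps. For $\kappa>\kappa^*$ and large $m$, it has a single step. For $\kappa=0$, the corresponding estimate holds because the full tree has fewer than $2^{m+1}$ nodes.

## 5. A lower bound for the number of steps

We construct instances in which many sets $X$ are profitable for the Leader if the Follower opens a single site $c$. For each of these sets exactly one answer is better than $\{c\}$. We then choose these answers so that no deviation in the catalog finds many of them.

### 5.1. The instances

Fix integers $b$ and $t$ with $1\le t\le b/2$, and put

$$
q=\lceil(b-t)/2\rceil,\qquad T=\binom bt,\qquad Q=\binom{b-t}{q},\qquad r=\lfloor(m-3)/b\rfloor .
$$

The sites comprise disjoint *blocks* $B_1,\dots,B_r$ of size $b$, with union $B$, and three special sites $a,c,\ell$. Any remaining sites are forbidden to both sides.

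Call $X$ *balanced* if it consists of $\ell$ and exactly $t$ sites from every block. There are $T^r$ balanced sets.

For each $h$ take a set $\Gamma_h\subseteq\{1,\dots,r\}$ containing $h$, and put $C_h=\bigcup_{l\in\Gamma_h}B_l$. The *view* of a balanced set $X$ at $h$ is $X\cap C_h$. A *table* $\sigma_h$ assigns to each possible view $V$ at $h$ a $q$-element subset of $B_h\setminus V$. Put

$$
\sigma(X)=\bigcup_{h=1}^r\sigma_h(X\cap C_h).
$$

The sets $\Gamma_h$ and the tables will be chosen in Section 5.2.

There are four types of consumers. We give the beginning of each preference order; the order inside a listed set and the order of unlisted sites are arbitrary. Unlisted profits are zero.

| Type | One consumer for each | Preferences | Profits |
|---|---|---|---|
| 1 | $h$, view $V$ at $h$, and $k\in\sigma_h(V)$ | $c\succ C_h\setminus(V\cup\{k\})\succ k$ | $4$ at $c$ and $k$ |
| 2 | $h$ and $V\subset B_h$ with $t-1$ elements | $c\succ B_h\setminus V\succ a$ | $2rq$ at $c$ and $a$ |
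| 3 | (a single consumer) | $c\succ a$ | $4$ at $c$ and $a$ |
| 4 | (a single consumer) | $a\succ\ell$ | $M(rt+1)$ at $\ell$ |

Here $M$ is four times the number of consumers of type 1. The costs are

$$
f_k=M,\quad g_k=2\quad(k\in B),\qquad f_\ell=0,\qquad g_a=2,\qquad g_c=\sum_jp_{cj}-(2rq+1).
$$

Note that $g_c>0$. Sites $a$ and $c$ are forbidden to the Leader, and $\ell$ is forbidden to the Follower.

**Lemma 2.** *For any sets $\Gamma_h$ and tables $\sigma_h$ the following hold.*

*(i) If $X$ is balanced, then $L(X,\{c\})=M$, and $\sigma(X)\cup\{a\}$ is the only set better than $\{c\}$.*

*(ii) If $X$ is balanced and $i\in B\setminus X$, then $\{c\}$ is the reply to $X\cup\{i\}$.*

*(iii) $f^*=0$.*

**Proof.** We may disregard sets containing forbidden sites. Site $c$ alone takes the largest possible profit from every consumer of types 1–3, and the consumer of type 4 brings the Follower nothing. Hence

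$$
F(X,\{c\})=2rq+1
$$

for every $X$, and every larger set containing $c$ gives less. Moreover,

$$
L(X,\{c\})\le M(rt+1-|X\cap B|),\tag{6}
$$

with equality if $\ell\in X$.

Suppose that $c\notin Z$. Then $F(X,Z)$ is a sum of independent contributions of the sites of $Z$, which we list.

- A site $k\in B_h$ costs 2. It earns 4 for each view $V$ at $h$ with $X\cap C_h\subseteq V$ and $k\in\sigma_h(V)$.
- Site $a$ costs 2. It earns 4, plus $2rq$ for each consumer $(h,V)$ of type 2 with $X\cap B_h\subseteq V$.

If $X$ is balanced, the only view containing $X\cap C_h$ is $X\cap C_h$ itself, and the consumers of type 2 bring nothing. Thus

$$
F(X,Z)=2rq+2-2\,\bigl|Z\,\triangle\,(\sigma(X)\cup\{a\})\bigr|.\tag{7}
$$

Together with (6), this proves (i).

Now add a site $i\in B_h$ to a balanced set. No contribution increases, and the sites of $B_h$ now earn nothing, since $h\in\Gamma_h$. Without $c$ the Follower gets at most $2(r-1)q+2\le2rq$. This proves (ii).

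For (iii), take any $X$ and a reply $Z$. If $c\notin Z$, then $a\in Z$, because the contribution of $a$ is positive. The consumer of type 4 is then captured. The Leader's income is at most $M$, and it is zero if $X\cap B=\emptyset$. Hence $f(X)\le0$.

If $c\in Z$, then $Z=\{c\}$. Every block contains at least $t$ sites of $X$, since otherwise $F(X,\{a\})\ge2rq+2$. The blocks cannot all contain exactly $t$ sites, by (7), which does not depend on whether $\ell\in X$. Thus $|X\cap B|\ge rt+1$, and (6) gives $f(X)\le0$. □

Say that $\varphi$ *hits* a balanced set $X$ if $\varphi(X,\{c\})=\sigma(X)\cup\{a\}$. Let $n_S$ be the number of balanced sets in a family $S$.

**Lemma 3.** *If $n_S\ge2$ and the bound (3) satisfies $H(S)\le0$, then every balanced set in $S$ is hit by a member of $\mathcal D$.*

**Proof.** Let $y$ be the partial solution used in (3), and let $X\in S$ be balanced. Another balanced set in $S$ contains a site $i\in B\setminus X$. This site is free in $y$, so $X\cup\{i\}\in P(y)$.

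By Lemma 2(ii), the reply to $X\cup\{i\}$ is $\{c\}$. In that pair the consumer $j$ of type 4 is retained and served from $\ell$. Validity therefore gives $\ell\in I_j$.

In the pair $(X,\{c\})$ this consumer is the only one retained, so the pair satisfies (2). Since $L(X,\{c\})=M>0$, the pair must be refuted. It remains to apply Lemma 2(i). □

### 5.2. The choice of tables

We let each table read a few blocks along an expander. This device is familiar from local one-way functions [15], and Lemma 5 is a list-recovery property of the kind used for expander codes [16]. We prove the versions we need.

Let $d$ be the least positive integer with $2^dr>\lambda m$, and put $\Delta=4b(d+2b)$. For fixed $b$ we have $d=\log_2\lambda+O(1)=O(\log m)$. We take $m$ large enough that $d\le r/(2b)$.

**Lemma 4.** *There are sets $\Gamma_h\ni h$ with $|\Gamma_h|\le\Delta+1$ having the following property. For all $U,W\subseteq\{1,\dots,r\}$ of size at least $r/b$, some $h\in U$ satisfies $|\Gamma_h\cap W|\ge d$.*

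**Proof.** Form each $\Gamma_h$ from $h$ and $\Delta$ independent uniform draws from $\{1,\dots,r\}$. Fix $U$ and $W$. Until $d$ distinct elements of $W$ have been drawn, each draw gives a new one with probability at least $1/(2b)$. Let $\xi$ be binomial with parameters $\Delta$ and $1/(2b)$. Then

$$
\Pr[\,|\Gamma_h\cap W|<d\,]\le\Pr[\xi<d]\le2^d\,\mathbb E\,2^{-\xi}=2^d\Bigl(1-\frac1{4b}\Bigr)^{\Delta}\le2^de^{-d-2b}<4^{-b}.
$$

The probability that this event occurs for all $h\in U$ is less than $4^{-r}$. There are at most $4^r$ choices of $(U,W)$. □

Fix such sets $\Gamma_h$. Call a balanced set $X$ *close* to a family $\mathcal Y$ of balanced sets if, for at least $r/b$ indices $h$, the view of $X$ at $h$ is also the view at $h$ of some member of $\mathcal Y$.

**Lemma 5.** *If $|\mathcal Y|\le2^d$, then at most $8^r$ balanced sets are close to $\mathcal Y$.*

**Proof.** There are at most $2^r$ choices for the set $U$ of indices at which the views agree. Fix $U$ and start with $W=\{1,\dots,r\}$. While $|W|\ge r/b$, select $h\in U$ with $|\Gamma_h\cap W|\ge d$ and remove $\Gamma_h$ from $W$. At most $r/d$ indices are selected.

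The views of $X$ at the selected indices can be chosen in at most $(2^d)^{r/d}=2^r$ ways. They determine $X$ outside the blocks left in $W$. Those blocks can be filled in at most $T^{r/b}\le2^r$ ways. □

**Lemma 6.** *There are tables such that, for every $S\in\Sigma$ and $\varphi\in\Phi$, the deviation $\varphi$ hits at most*

$$
8^r+4^rn_SQ^{-r}\tag{8}
$$

*balanced sets in $S$.*

**Proof.** Choose every entry $\sigma_h(V)$ independently and uniformly among its $Q$ possible values. Put $w=2^d$, and fix $\varphi$ and $S$ with $n_S>0$.

Call a sequence $X^1,\dots,X^w$ of balanced sets in $S$ *scattered* if no term is close to the family of preceding terms. This notion does not depend on the tables. Each term of a scattered sequence reads more than $r-r/b$ table entries that no earlier term reads. If $\varphi$ hits $X^i$, then every entry read by $X^i$ has a prescribed value, namely

$$
\sigma_h(X^i\cap C_h)=\varphi(X^i,\{c\})\cap B_h .
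$$

Since $Q\le2^b$, the probability that all terms are hit is at most

$$
Q^{-w(r-r/b)}\le(2^rQ^{-r})^w.
$$

The expected number of scattered sequences with all terms hit is thus at most $(2^rn_SQ^{-r})^w$. By Markov's inequality, their number exceeds $(4^rn_SQ^{-r})^w$ with probability at most $2^{-rw}<2^{-\lambda m}$. By (4), there are tables for which this happens for no choice of $(S,\varphi)$.

Take such tables, and suppose that $\varphi$ hits $Y>8^r$ balanced sets in $S$. Choosing terms one at a time and using Lemma 5, we obtain at least $(Y-8^r)^w$ scattered sequences with all terms hit. Hence $Y-8^r\le4^rn_SQ^{-r}$. □

### 5.3. The worst case

**Theorem 2.** *Fix catalogs satisfying (4), and let $0\le\kappa<\kappa^*$ and $\varepsilon>0$. There is a constant $C=C(\kappa,\varepsilon)$ such that, for all large $m$, some instance with $m$ sites, at most $m\lambda^C$ consumers, and polynomially bounded integer data has $f^*=0$ and*

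$$
N(2^{\kappa m})\ge2^{(\nu(\kappa)-\varepsilon)m}.
$$

*For the basic catalogs the number of consumers is $O(m)$.*

**Proof.** Take the instance of Section 5.1 with the choices made in Lemmas 4 and 6. Let $K\ge1$, and let $S$ be $K$-discardable. If $n_S\ge2$, then Lemmas 3 and 6 give

$$
n_S\le K(8^r+4^rn_SQ^{-r}).
$$

Provided that

$$
K\le\tfrac12(Q/4)^r,\tag{9}
$$

it follows that $n_S\le2K8^r$. This inequality also holds when $n_S\le1$. All $T^r$ balanced sets must be discarded, so (9) implies

$$
N(K)\ge\frac{(T/8)^r}{2K}.\tag{10}
$$

Choose $\alpha\in(0,1/2]$ with $\alpha<1-\kappa$ and $E(\alpha)-\kappa>\nu(\kappa)-\varepsilon$. Put $t=\lfloor\alpha b\rfloor$. As $b\to\infty$,

$$
\frac{\log_2(T/8)}b\to E(\alpha),\qquad\frac{\log_2(Q/4)}b\to1-\alpha.\tag{11}
$$

Fix $b$ so large that the first quotient exceeds $\kappa+\nu(\kappa)-\varepsilon$ and the second exceeds $\kappa$. Since $r/m\to1/b$, condition (9) holds for $K=2^{\kappa m}$ and large $m$. Then (10) gives the stated bound.

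The number of consumers is at most $r(qT^{\Delta+1}+2^b)+2$. As $b$ is fixed and $\Delta=O(\log\lambda)$, this is at most $m\lambda^C$. The costs and profits are polynomial in $m$ and in this number. □

Theorems 1 and 2 together determine the exponent.

**Corollary 1.** *For catalogs satisfying (4), let $N_m(K)$ be the maximum of $N(K)$ over all instances with $m$ sites. Then, for every $\kappa\in[0,1]$,*

$$
\lim_{m\to\infty}\frac1m\log_2N_m(2^{\kappa m})=\nu(\kappa).
$$

We can also count each deviation just once, as is natural when cuts are kept in a common pool.

**Corollary 2.** *Fix catalogs satisfying (4) and $\varepsilon>0$. For all large $m$, there is an instance of polynomial size on which every run with $N$ steps and $K_0$ distinct deviations satisfies*

$$
N+K_0\ge2^{(\kappa^*-\varepsilon)m}.
$$

*Conversely, for large $m$ every instance can be solved in one step with at most $2^{(\kappa^*+\varepsilon)m}$ simple deviations.*

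**Proof.** Use the same instances. By Lemma 3, each balanced set is either the only balanced set of a discarded family or is hit by one of the $K_0$ deviations. Applying (8) to $S=2^I$, we get

$$
T^r\le N+K_0(8^r+4^rT^rQ^{-r}).
$$

Hence $N+K_0\ge\frac12(\min\{T,Q\}/8)^r$. For $\alpha=1-\kappa^*$ both limits in (11) equal $\kappa^*$, so a large fixed $b$ gives the first claim. The second follows from Theorem 1. □

## 6. Competitive location on a tree

We now turn to the network model of [1]. The sites and the consumers are the vertices of a network, consumers prefer nearer sites, and $p_{ij}$ equals the demand of $j$ for every $i$. Ties in distance may be broken in any fixed way. In this section the catalogs are the basic ones.

### 6.1. The instances

Let $b=2t+1\ge3$ and $m\ge3b+7$. Let $r\ge3$ be the largest odd integer with $1+r(b+2)\le m$, and put $G=2m$.

The tree has a root $c$ and $r$ *branches*. Each branch consists of a *junction* joined to $c$, a *hub* joined to the junction, and $b$ *leaves* joined to the hub. The data are as follows.

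| Vertex | Length of edge toward $c$ | Demand | Leader's cost | Follower's cost |
|---|---|---|---|---|
| root | – | $0$ | forbidden | $(G-1)r$ |
| junction | $4$ | $2G$ | forbidden | $G$ |
| hub | $3$ | $0$ | forbidden | $G+2b$ |
| leaf | $2$ | $4$ | $8$ | forbidden |

To reach exactly $m$ vertices, attach the remaining ones to $c$. They have zero demand and are forbidden to both sides, and we do not count them as leaves.

Let $X$ be a nonempty set of leaves, $s_h$ of which lie in branch $h$. Put $e_h=b-2s_h$, an odd integer, and $e_h^+=\max\{e_h,0\}$. Call branch $h$ *occupied* if $s_h>0$, and let $r_0$ be the number of unoccupied branches. Let $Z(X)$ contain, for each occupied branch, its hub if $e_h>0$ and its junction if $e_h<0$.

**Lemma 7.** *Among the sets containing $c$, the unique maximizer of $F(X,\cdot)$ is $\{c\}$. Among the sets not containing $c$, it is $Z(X)$, and every other such set gives at least 2 less. Moreover,*

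$$
F(X,Z(X))-F(X,\{c\})=2\sum_{h\text{ occupied}}e_h^+-r+Gr_0,\tag{12}
$$

*and $f^*=0$.*

**Proof.** We again disregard sets containing forbidden sites. The Leader's facilities are at distance 9 from $c$, and the Follower's are at distance at most 7. So any nonempty $Z$ captures the whole demand of the unoccupied branches. Denote this demand by $D_0$.

In an occupied branch, a leaf outside $X$ is at distance 4 from $X$. It is captured exactly when the hub of its branch is open. The junction is at distance 5 from $X$. It is captured exactly when $Z$ contains $c$, the junction itself, or its hub. The net contribution of an occupied branch to $F$ is therefore as follows.

| Opened in the branch | nothing | junction | hub | both |
|---|---|---|---|---|
| $c\notin Z$ | $0$ | $G$ | $G+2e_h$ | $2e_h$ |
| $c\in Z$ | $2G$ | $G$ | $G+2e_h$ | $2e_h$ |

We have $2\le|2e_h|\le2b<G$. Opening a site in an unoccupied branch only adds cost to the best choices in this table. This proves the claims about the maximizers. Their values are

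$$
F(X,Z(X))=D_0+G(r-r_0)+2\sum_{h\text{ occupied}}e_h^+,\qquad F(X,\{c\})=D_0+2G(r-r_0)-(G-1)r,
$$

which gives (12).

The difference (12) is odd, and hence nonzero. Suppose it is positive, so that the reply is $Z(X)$. An occupied branch brings the Leader $4b-8s_h=4e_h<0$ if the junction is open, and $-4s_h<0$ if the hub is open. Thus $f(X)<0$.

Suppose it is negative, so that the reply is $\{c\}$. Then $r_0=0$, since $G>r$, and $\sum_he_h^+<r/2$. More than $r/2$ of the numbers $e_h$ are therefore at most $-1$. Consequently $f(X)=4\sum_he_h<0$. In both cases $f(X)<f(\emptyset)=0$. □

### 6.2. The number of steps

Let $\Omega$ be the family of sets of leaves with $s_h\in\{t,t+1\}$ for all $h$. Call a branch *weak* if $s_h=t$ and *strong* if $s_h=t+1$. The *pattern* of $X\in\Omega$ is its set of weak branches.

Call $X\in\Omega$ *critical* if it has exactly $(r+1)/2$ weak branches. As in Jeroslow's example [9], these sets miss a threshold by one unit. For critical $X$, the difference (12) equals 1. Hence $L(X,\{c\})=4$, and $Z(X)$ is the only set better than $\{c\}$. If one leaf is added in a weak branch, the difference becomes $-1$ and $\{c\}$ becomes the reply.

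Put $\eta=1/((b+1)\ln(b+1))$ and $n_y=|\Omega\cap P(y)|$.

**Lemma 8.** *If $P(y)$ is $K$-discardable, then it contains at most $\max\{K,r\}\,n_y^{1-\eta}$ critical sets.*

**Proof.** We may assume that $P(y)$ contains a critical set. Suppose that branch $h$ has $d$ free leaves and $t-k$ leaves fixed to 1, where $d$ and $k$ depend on $h$. It has $u_h=\binom dk$ weak completions and $v_h=\binom d{k+1}$ strong ones, and $n_y=\prod_h(u_h+v_h)$. Call the branch *undecided* if $0\le k\le d-1$. Otherwise $u_h+v_h=1$.

We first count patterns. All critical sets in $P(y)$ have the same number of undecided weak branches. If this number is at most 1, they have at most $r$ patterns.

Suppose the number is at least 2, and take a critical $X\in P(y)$. The consumers with positive demand that are retained in $(X,\{c\})$ are the leaves. Given a leaf $j$, choose an undecided weak branch not containing $j$, and add one of its free leaves to $X$. The new set lies in $P(y)$ and has reply $\{c\}$. In it, $j$ is retained and is still served from $i_j(X)$. Hence $i_j(X)\in I_j$.

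Thus $(X,\{c\})$ satisfies (2). Since $L(X,\{c\})>0$, some $\varphi\in\mathcal D$ has $\varphi(X,\{c\})=Z(X)$. For a simple deviation, the hubs in $\varphi(X,\{c\})$ do not depend on the set of leaves $X$. The hubs in $Z(X)$ determine the pattern of $X$. So there are at most $K$ patterns.

We next count the sets with a given pattern. There are at most $\prod_h\max\{u_h,v_h\}$ of them in $P(y)$. For an undecided branch, put $\mu=\min\{k+1,d-k\}$. Then

$$
u_h+v_h=\binom{d+1}{\mu}\le(b+1)^\mu,
$$

and therefore

$$
\frac{\max\{u_h,v_h\}}{u_h+v_h}=1-\frac{\mu}{d+1}\le e^{-\mu/(b+1)}\le(u_h+v_h)^{-\eta}.
$$

For the other branches both ends of this chain equal 1. Multiplying over $h$, we find at most $n_y^{1-\eta}$ sets for each pattern. □

**Theorem 3.** *For the tree of Section 6.1, the basic catalogs, and every $K\ge1$,*

$$
\log_2N(K)\ge m-\frac{m\log_2(2b+4)}{b+2}-2b-4-(b+1)\ln(b+1)\log_2(Km^2).
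$$

**Proof.** Consider a partition of $2^I$ into $N=N(K)$ discardable families $P(y)$. Then $\sum_yn_y=|\Omega|$.

Since $\binom bt=\binom b{t+1}$, all $2^r$ patterns are equally frequent in $\Omega$. The critical sets therefore form at least a fraction $1/(r+1)$ of $\Omega$. Lemma 8 and concavity give

$$
\frac{|\Omega|}{r+1}\le\max\{K,r\}\sum_yn_y^{1-\eta}\le\max\{K,r\}\,N^\eta|\Omega|^{1-\eta}.
$$

Hence $N\ge|\Omega|\,(Km^2)^{-1/\eta}$. It remains to observe that

$$
|\Omega|=\binom{b+1}{t+1}^r\ge\Bigl(\frac{2^{b+2}}{2b+4}\Bigr)^r,\qquad m-2b-4\le r(b+2)\le m.\qquad\square
$$

Choosing $b$ to be a large constant, or an odd integer near $\sqrt{m/\log_2(Km^2)}$, we obtain the following.

**Corollary 3.** *For the basic catalogs and trees of depth three with $m$ vertices, the following hold.*

*(i) For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that, for all large $m$, some tree has $N(2^{\delta m})\ge(2-\varepsilon)^m$.*

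*(ii) If $K=2^{o(m)}$, then some trees have $N(K)\ge2^{m-o(m)}$.*

*(iii) If $K$ is polynomial in $m$, then some trees have $N(K)\ge2^{m-O(\sqrt m\,\log^{3/2}m)}$. This bound applies to the algorithm of [1], with any branching function and any initial record.*

## 7. Conclusions

We have found the worst-case exponent of the scheme of [1] for bounds built from valid subsets and deviations. With subexponentially many deviations per step, no choice of subsets, branching rule or initial record lowers the base 2 of exhaustive search. With exponentially many, the best possible gain is given by (1). Since $f^*=0$ in our examples, the lower bounds remain true for approximate versions that discard a family when $H(S)\le\rho f(X^0)$, for any $\rho\ge1$.

The results concern a class of algorithms and not the complexity of the problem. Our instances are easy once their structure is seen, and arbitrary valid inequalities are not covered. The instances of Theorem 2 depend on the catalogs, and they have more data than one deviation can encode. This restriction is needed for them, because a deviation that stores the tables returns the reply to every balanced set.

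Theorem 2 uses profits that depend on the facility. For the network model, Corollary 3 shows that with the basic catalogs the exponent tends to 1 as $\kappa\to0$. We do not know its exact value for $0<\kappa<\kappa^*$.
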